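# WICK RENORMALIZATION CAN BE A ROTATION OF THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pointwise interactions of a singular Gaussian field usually need counterterms that diverge with the resolution, and weight decay can then erase them. We determine when a model and a penalty that do not depend on the cutoff can avoid this. We consider stationary Gaussian fields on a torus whose Wick square exists, with a heat cutoff and a fixed smoothing observation. A model is *stable* if bounded penalty implies bounded output as the cutoff is removed.

Our main theorem ranges over all pointwise architectures and penalties. A stable model that recovers a nonharmonic interaction under every vanishing penalty schedule exists if and only if the field has a square-integrable multiplicative chaos. The condition holds for the free field in two dimensions and fails in three. When it holds, one model recovers every square-integrable pointwise interaction: a two-layer network of unrestricted width, with activation $e^{(1+i)s}$, small hidden weights, and mean-field weight decay. Wick renormalization acts on this network by rotating its output weights.

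Under the same condition, the continuum limits of stable kernel ridge regressions are exactly those of stable harmonic kernels. For the scalar planar free field, these kernels are mixtures of the neurons above and affine functions. For that field we also find the sharp order, $\log^{\lfloor p/2\rfloor}(1/\eta)$, of the cutoff-uniform output norm needed to approximate the $p$-th Wick power within $\eta$. Finally, we construct a planar stochastic heat equation with a random nonlinearity that converges in law, locally in time, without counterterms.

## 1 INTRODUCTION

A learning method for a continuum field ought to have a continuum limit. Anonymous (2026) showed how this can fail for the planar free field. At a cutoff $\varepsilon$ with variance $C_\varepsilon$, the Wick cubic is $X_\varepsilon^3-3C_\varepsilon X_\varepsilon$. Weight decay charges for the second term. If the decay vanishes slowly, a cubic network learns only the harmonic part of its target, and a ReLU network erases the cubic.

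The remedies in that work put $C_\varepsilon$ into the penalty or its schedule, or allow parameters of bounded cost to produce unbounded outputs. This leaves a basic question. Can one architecture and one penalty, chosen without reference to the cutoff, keep outputs bounded and still learn every interaction?

For pointwise models we give a complete answer (Theorem 4.1). Provided the Wick square exists, the answer is yes exactly when the field has a square-integrable multiplicative chaos. For a nonnegative covariance function $G$, this means $\int e^{\beta G}<\infty$ for some $\beta>0$. Logarithmic correlations are therefore the borderline. The existence of all Wick powers is not sufficient.

The positive half rests on the identity
$$e^{(1+i)w\cdot X_\varepsilon}=e^{iC_\varepsilon|w|^2}\;{:}e^{(1+i)w\cdot X_\varepsilon}{:}\,.\tag{R}$$
The divergence enters only through a phase. An output weight absorbs that phase without changing its penalty, its Gaussian initialization, or the geometry of gradient descent.

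Two such neurons already approximate the cubic. With $\gamma=(1+i)w$,
$$\frac{3}{w^2}\operatorname{Im}\frac{\sinh\gamma z}{\gamma}=z^3-\frac{w^4}{210}z^7+\cdots.$$
Wick ordering this function at variance $C$ gives it the linear coefficient $-3\sin(Cw^2)/w^2$. The usual counterterm $-3C$ is the small-angle approximation of a bounded oscillation.

Section 3 sets up the problem, and Sections 4–5 give the criterion and the network. Section 6 classifies stable kernel limits and then treats the scalar planar field. Appendices A–E contain the proofs.

## 2 RELATED WORK

The learning problem, the harmonic selection effect, and the ReLU threshold $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$ at depth $L$ are due to Anonymous (2026). Neural operators for singular equations have used Wick–Hermite features of the noise (Shi et al., 2026a) or corrections recomputed at each truncation (Shi et al., 2026b). The requirement that a prior survive refinement comes from Bayesian inversion (Lassas & Siltanen, 2004; Lassas et al., 2009). Our use of eigenvectors with unimodular eigenvalues is borrowed from linear dynamics (Godefroy & Shapiro, 1991; Flytzanis, 1995; Bayart & Grivaux, 2006). Appendix F separates these ingredients from the new results.

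## 3 LEARNING WITHOUT KNOWING THE CUTOFF

### 3.1 FIELDS AND THEIR MULTIPLICATIVE CHAOS

Let $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ carry normalized measure $\mu$. The input $X=(X_1,\dots,X_d)$ has independent centered Gaussian components with covariance $G(r)=\sum_k s_ke^{ik\cdot r}$. Throughout,
$$s_k=s_{-k}\ge0,\qquad s_0>0,\qquad \sup_k s_k<\infty,\qquad \sum_k s_k=\infty.$$
The free field has $s_k=(1+|k|^2)^{-1}$.

For $0<\varepsilon\le1$, put $X_\varepsilon=e^{\varepsilon^2\Delta_x/2}X$, with covariance $G_\varepsilon$ and variance $C_\varepsilon=G_\varepsilon(0)$. The map $\varepsilon\mapsto C_\varepsilon$ is a decreasing bijection onto $[C_1,\infty)$.

Outputs are observed through $S=e^{\Delta_x}$. They lie in $\mathsf L=L^2(\Omega,\sigma(X);\mathsf H)$, where $\mathsf H=L^2(\mu)$. Let $h$ be the smooth, strictly positive kernel of $S^2$, and set
$$g_{n,\varepsilon}=\int hG_\varepsilon^n\,d\mu,\qquad g_n=\lim_{\varepsilon\downarrow0}g_{n,\varepsilon}\in(0,\infty],\qquad \beta_*=\liminf_{n\to\infty}\Big(\frac{n!}{g_n}\Big)^{1/n}.\tag{1}$$
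The limit defining $g_n$ is increasing (Appendix A.1). For $w\in\mathbb R^d$,
$$\big\|S\,e^{w\cdot X_\varepsilon-C_\varepsilon|w|^2/2}\big\|_{\mathsf L}^2=\sum_n g_{n,\varepsilon}\frac{|w|^{2n}}{n!}.$$
Thus $\beta_*>0$ says that the multiplicative chaos exists in $\mathsf L$ for some $w\ne0$.

If $G$ is a nonnegative integrable function, then $\beta_*=\sup\{\beta:\int e^{\beta G}d\mu<\infty\}$. The planar free field has $G(r)=2\pi\log(1/|r|)+O(1)$, so $\beta_*=1/\pi$.

### 3.2 THE SPACE OF CONTINUUM INTERACTIONS

Call $f:\mathbb R^d\to\mathbb R$ *admissible* if it is square integrable under $N(0,tI)$ for every $t>0$. Its prediction and its heat flow are
$$N_\varepsilon f=Sf(X_\varepsilon),\qquad T_tf(z)=\mathbb E f(z+\sqrt t\,Z),\quad Z\sim N(0,I).$$

For a power series $V$ in the channel variable $z$, write $V_n$ for its homogeneous part of degree $n$. On polynomials use the inner product $\langle p,q\rangle_{\rm F}=\sum_\alpha\alpha!\,p_\alpha q_\alpha=p(\partial)q(0)$. The *interaction space* $\mathcal I$ consists of the real power series with
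$$\|V\|^2=\sum_n g_n\|V_n\|_{\rm F}^2<\infty,$$
where $V_n=0$ is required if $g_n=\infty$. Put $F_\varepsilon V=\sum_nS\,{:}V_n(X_\varepsilon){:}$, with Wick ordering at variance $C_\varepsilon$.

**Proposition 3.1** (All pointwise limits). *The maps $F_\varepsilon:\mathcal I\to\mathsf L$ are contractions. They converge strongly to an isometry $F$, and*
$$\|(F_\varepsilon-F)V\|^2\le\sum_n(g_n-g_{n,\varepsilon})\|V_n\|_{\rm F}^2.\tag{2}$$
*For admissible $f$ and $V\in\mathcal I$,*
$$\|N_\varepsilon f-F_\varepsilon V\|^2=\sum_n g_{n,\varepsilon}\,\|(T_{C_\varepsilon}f)_n-V_n\|_{\rm F}^2.\tag{3}$$
*The limits in $\mathsf L$ of predictions $N_{\varepsilon_i}f_i$, with $\varepsilon_i\to0$, are exactly the elements of $F\mathcal I$.*

So $f$ represents the interaction $T_{C_\varepsilon}f$, and refinement acts by the heat flow in $z$. Let $\mathcal I_{\rm H}$ be the closed subspace of *harmonic* interactions, those with $\Delta_zV=0$.

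### 3.3 CUTOFF-FREE MODELS

A *model* is a nonempty family $(f_\theta)$ of admissible functions with a penalty $P(\theta)\in[0,\infty)$. Neither depends on $\varepsilon$. Depth, width, activation, and the form of the penalty are arbitrary. For a target $Y=FV$, the objective is
$$J_{\varepsilon,\lambda}(\theta)=\tfrac12\|N_\varepsilon f_\theta-Y\|^2+\tfrac\lambda2P(\theta).\tag{4}$$
*Near-minimizers* are parameters whose objective exceeds the infimum by $o(1)$ as $\varepsilon\downarrow0$.

**Definition 3.2.** A model *learns* $V$ if, for every positive schedule $\lambda_\varepsilon\to0$, all near-minimizers satisfy $N_\varepsilon f_{\theta_\varepsilon}\to FV$. It is *stable* if
$$\limsup_{\varepsilon\downarrow0}\ \sup_{P(\theta)\le M}\|N_\varepsilon f_\theta\|<\infty\qquad\text{for every }M<\infty.$$

Stability says that the penalty still regularizes in the continuum. Some such condition is needed, since the family of all admissible functions with $P=0$ learns everything. For a linear model with a ridge penalty, stability is exactly the condition that gradient descent admits a cutoff-independent step size. The raw polynomial and ReLU networks of Anonymous (2026) are not stable. Fixed-size networks with a bounded activation and weight decay are.

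## 4 WHEN CUTOFF-FREE LEARNING IS POSSIBLE

Nonharmonic interactions exist exactly when $g_2<\infty$, that is, when the Wick square exists.

**Theorem 4.1** (Multiplicative chaos criterion). *Suppose $g_2<\infty$. The following are equivalent:*

1. *$\beta_*>0$.*
2. *Some stable model learns some nonharmonic $V\in\mathcal I$.*
3. *Some stable model learns every $V\in\mathcal I$.*

The negative half has a more precise form, which also restricts the possible activations.

**Theorem 4.2** (Only harmonic interactions survive). *Let a model be stable. Assume either that $\beta_*=0$, or that for each $M$ there are $K,p$ with $|f_\theta(z)|\le K(1+|z|)^p$ whenever $P(\theta)\le M$. Then there is a schedule $\lambda^0_\varepsilon\to0$ with the following property. For every $V\in\mathcal I$ and every bounded schedule $\lambda_\varepsilon\ge\lambda_\varepsilon^0$, all near-minimizers satisfy*
$$\liminf_{\varepsilon\downarrow0}\|N_\varepsilon f_{\theta_\varepsilon}-FV\|\ge\operatorname{dist}(V,\mathcal I_{\rm H}).\tag{5}$$

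For the three-dimensional free field, $g_2<\infty=g_3$, so no stable model learns the Wick square. If $G$ is the square of the planar free-field covariance, every Wick power exists but $\beta_*=0$, and the conclusion is the same. For the planar free field itself, a successful stable model cannot obey a polynomial growth bound on each penalty sublevel set.

The reason is that stability keeps the heat orbit $t\mapsto T_tf_\theta$ bounded. At large $t$, a bounded orbit can oscillate only at frequencies of modulus at most $\beta_*/2$. If $\beta_*=0$, it must become stationary, and stationary points are harmonic.

## 5 SPIRAL NETWORKS

When $\beta_*>0$, nonzero frequencies are available. We use the corresponding eigenfunctions of the heat flow as neurons.

**Definition 5.1** (Spiral network). Fix $R>0$ with $6dR^2<\beta_*$, and write $e_w(z)=e^{(1+i)w\cdot z}$. For any finite width $m$, output weights $a_j\in\mathbb C$, and hidden weights $w_j\in\mathbb R^d$ with $|w_j|\le R$, set
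$$\boxed{f_\theta=\frac1m\sum_{j=1}^m\operatorname{Re}(a_je_{w_j}),\qquad P(\theta)=\frac1m\sum_{j=1}^m\big(|a_j|^2+|w_j|^2\big).}\tag{6}$$

In real terms, each hidden unit returns $e^s\cos s$ and $e^s\sin s$, and $P$ is weight decay in mean-field scaling. Let $U_t$ multiply each $a_j$ by $e^{it|w_j|^2}$. Since $(1+i)^2=2i$,
$$T_tf_\theta=f_{U_t\theta},\qquad P(U_t\theta)=P(\theta).\tag{7}$$
The rotation is used only in the analysis. The learner never computes it. Define the continuum objective $J_{0,\lambda}(\theta)=\frac12\|Ff_\theta-Y\|^2+\frac\lambda2P(\theta)$.

**Theorem 5.2** (Continuum limit and universal consistency). *Suppose $\beta_*>0$. The spiral model is stable, and the following hold for every target $Y=FV$.*

1. *For fixed $\lambda>0$, $\inf J_{\varepsilon,\lambda}\to\inf J_{0,\lambda}$. The predictions of all near-minimizers converge to one limit $Y_\lambda$, and $Y_\lambda\to Y$ as $\lambda\to0$.*
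2. *The model learns $V$.*
3. *Suppose $Y\in L^4(\Omega;\mathsf H)$. Replace the risk by its average over $n_\varepsilon$ independent samples, with $\lambda_\varepsilon\to0$ and $\lambda_\varepsilon\sqrt{n_\varepsilon}\to\infty$. Measurable estimators whose empirical objective gaps vanish in probability have test risk tending to zero in probability.*

No rate condition here involves $C_\varepsilon$. The symmetry (7) also applies to training, including when the spiral layer feeds a larger network.

**Proposition 5.3** (Training has a continuum limit). *Suppose $\beta_*>0$, and fix the hidden weights $w_1,\dots,w_m$. Let $a\in\mathbb C^{q\times m}$ define $q$ spiral outputs. Let the per-sample loss be $\ell(N_\varepsilon f_a,\vartheta,Y)$, where $\vartheta$ is a finite-dimensional parameter and $\ell$ is continuously differentiable.*

*Initialize $a$ with independent circular Gaussian entries, independently of $\vartheta$ and the data. Train $(a,\vartheta)$ by minibatch SGD with momentum and weight decay, with cutoff-independent hyperparameters and initial laws. Over any fixed number of steps, $(U_{C_\varepsilon}a,\vartheta)$ and the outputs on a test field converge in law. The limit is the same algorithm run on the continuum features $Fe_{w_j}$.*

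## 6 THE ROTATION IS FORCED FOR KERNELS AND OPTIMAL FOR WICK POWERS

### 6.1 STABLE KERNEL LIMITS ARE HARMONIC

A *linear model* has $f_a=\langle a,\phi\rangle$ and $P(a)=\|a\|^2$, where $a\in\ell^2$ and $\phi:\mathbb R^d\to\ell^2$ is measurable with $\|\phi\|$ admissible. Minimizing (4) is ridge regression with the kernel $\Gamma(y,z)=\langle\phi(y),\phi(z)\rangle$. Call $\Gamma$ *harmonic* if it is smooth and $(\Delta_y+\Delta_z)\Gamma=0$.

For $d=1$, $\omega\in\mathbb R$, and $b\in\{0,1\}$, put
$$\sigma^b_\omega(z)=\sum_{n\ge0}\frac{(2i\omega)^nz^{b+2n}}{(b+2n)!},\qquad\text{so that}\qquad T_t\sigma^b_\omega=e^{i\omega t}\sigma^b_\omega.\tag{8}$$
These functions are $\cosh\gamma z$ and $\gamma^{-1}\sinh\gamma z$, with $\gamma^2=2i\omega$. For $\omega\ne0$ they are combinations of $e_{\pm\sqrt{|\omega|}}$ or their conjugates. For $\omega=0$ they are $1$ and $z$.

**Theorem 6.1** (Classification of stable kernel limits). *Suppose $\beta_*>0$, and fix $\lambda>0$.*

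1. *If a stable linear model has a harmonic kernel, its ridge predictions converge for every target in $F\mathcal I$.*
2. *If the ridge predictions of a stable linear model converge for every such target, then some stable linear model with a harmonic kernel has the same limits.*
3. *If $d=1$ and $\beta_*<\infty$, every stable harmonic kernel has the form*
$$\Gamma(y,z)=\sum_{b,b'\in\{0,1\}}\int_{[-\beta_*/2,\,\beta_*/2]}\sigma_\omega^b(y)\,\overline{\sigma_\omega^{b'}(z)}\;\nu_{bb'}(d\omega)\tag{9}$$
*for a finite positive semidefinite matrix measure $\nu$.*

Harmonicity is thus unavoidable for stable kernel limits, but it constrains the kernel on $\mathbb R^{2d}$. The functions that the kernel generates need not be harmonic on $\mathbb R^d$.

### 6.2 THE PRICE OF ACCURACY

For admissible $f$, let $\mathcal A(f)=\sup_{0<\delta\le1}\|N_\delta f\|$. Any penalty that bounds outputs at all cutoffs bounds $\mathcal A$, so a lower bound on $\mathcal A$ applies to every such model.

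**Theorem 6.2** (Sharp accuracy law). *Take the scalar planar free field, an integer $p\ge2$, and $j=\lfloor p/2\rfloor$. There are $c,K>0$ such that, for all small $\eta$ and all $\varepsilon<\varepsilon(\eta)$,*
$$c\log^j(1/\eta)\le\inf\big\{\mathcal A(f):\|N_\varepsilon f-S{:}X^p{:}\|\le\eta\big\}\le K\log^j(1/\eta).\tag{10}$$
*The upper bound is attained by a spiral network of width $O(\log(1/\eta))$ plus an affine function.*

The divergent cost of the counterterm is replaced by a polylogarithmic cost in the accuracy.

### 6.3 A SINGULAR EQUATION WITHOUT COUNTERTERMS

Let $\xi$ be scalar space-time white noise on $\mathbb T^2$, with time variable $\tau$, and put $\xi_\varepsilon=e^{\varepsilon^2\Delta_x/2}\xi$. Let $X_\varepsilon(\tau)$ be the stationary solution of $\partial_\tau X_\varepsilon=(\Delta_x-1)X_\varepsilon+\sqrt2\,\xi_\varepsilon$. Consider
$$\partial_\tau u=(\Delta_x-1)u+f(u)+\sqrt2\,\xi_\varepsilon,\qquad u(0)=X_\varepsilon(0),\qquad f=\operatorname{Re}\int_{-R}^Re_w\,B(dw),\tag{11}$$
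where $B$ is circular complex white noise independent of $\xi$.

Solutions may blow up, so we localize. Fix a smooth compactly supported $\psi$ equal to one on $[0,1]$. In the equation for $v=u-X_\varepsilon$, multiply the nonlinearity by $\psi(\|v(\tau)\|_{\mathcal C^{4/5}}/M)$. *Local convergence* means convergence of these remainders in $C([0,1];\mathcal C^{4/5})$ for every $M$. Here $\mathcal C^s$ is the closure of the smooth functions in the Besov space $B^s_{\infty,\infty}$.

**Theorem 6.3** (Invariant random nonlinearity). *For sufficiently small $R>0$:*

1. *The solutions of* (11) *converge locally, in law, to the solution with drift ${:}f(u){:}$.*
2. *Almost every $f$ has the following property. For every polynomial $V$ there are cutoffs $\varepsilon_i\to0$ along which the solutions converge locally, in probability, to the solution with drift ${:}V(u){:}$.*

The choice $V=-z^3$ gives the dynamical $\Phi^4_2$ model. By contrast, the planar Allen–Cahn equation with a fixed cubic and no counterterm converges to zero (Hairer et al., 2012).

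## 7 DISCUSSION AND CONCLUSION

For pointwise interactions, the possibility of stable cutoff-free learning is decided by the field. With a square-integrable multiplicative chaos, renormalization can be an isometry of weight space, and weight decay learns every interaction. Without one, every stable model loses the nonharmonic part of its target when the penalty vanishes slowly enough.

The results have four limitations:

- Theorem 4.2 concerns pointwise functions and uses stability at all small cutoffs. It does not cover spatial mixing before the nonlinearity, or a sparse sequence of cutoffs.
- Proposition 5.3 freezes the hidden weights and does not claim convergence to an optimum.
- Trained weights do depend on the cutoff. Moving them from $\varepsilon$ to $\varepsilon'$ uses the rotation $U_{C_\varepsilon-C_{\varepsilon'}}$.
- We report no experiments.

## A GAUSSIAN FEATURES

Throughout the appendices, $K$ denotes a finite constant that is independent of the cutoff and may change from line to line.

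### A.1 COVARIANCE MOMENTS

Fourier expansion gives
$$g_{n,\varepsilon}=\sum_{k_1,\dots,k_n}e^{-2|k_1+\dots+k_n|^2}\prod_{i=1}^ns_{k_i}e^{-\varepsilon^2|k_i|^2}.$$
This increases as $\varepsilon\downarrow0$. Keeping only the terms whose last frequency is zero gives
$$g_{n+1,\varepsilon}\ge s_0\,g_{n,\varepsilon}\ge s_0^{n+1}.\tag{A.1}$$
In particular, $\beta_*>0$ forces every $g_n$ to be finite.

If $G\ge0$ is integrable, then $g_n=\int hG^nd\mu$. This follows from $G_\varepsilon\to G$ in $L^n$ when $G\in L^n$, and from Fatou's lemma otherwise. Summing the exponential series gives the formula for $\beta_*$ in Section 3.1.

**Lemma A.1.** *The lower limit in* (1) *is unchanged if $n$ is restricted to either parity. Every $V\in\mathcal I$ is entire, and for each $s>0$ it satisfies $|V(z)|\le K_s\|V\|e^{|z|^2/s}$ on $\mathbb C^d$.*

*Proof.* By (A.1), $(n+1)!/g_{n+1}\le(n+1)s_0^{-1}\,n!/g_n$. Any terms of a subsequence attaining the lower limit can therefore be shifted by one.

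Along even $n$, we have $g_{n,\varepsilon}^{1/n}\to\|G_\varepsilon\|_\infty=C_\varepsilon$. Since $\varepsilon$ is arbitrary, this and (A.1) give $g_n^{1/n}\to\infty$. By Cauchy–Schwarz, $|V_n(z)|\le\|V_n\|_{\rm F}|z|^n/\sqrt{n!}$. Hence $|V(z)|^2\le\|V\|^2\sum_n|z|^{2n}/(n!\,g_n)$, which proves the bound. □

### A.2 PROOF OF PROPOSITION 3.1

Wick's formula (Janson, 1997) gives
$$\langle F_\varepsilon V,F_\delta W\rangle=\sum_ng_{n,\varepsilon'}\langle V_n,W_n\rangle_{\rm F},\qquad \varepsilon'^2=(\varepsilon^2+\delta^2)/2.\tag{A.2}$$
Thus $F_\varepsilon$ is a contraction. By dominated convergence, $F_\varepsilon V$ is Cauchy and its limit has norm $\|V\|$. The coefficient of $\|V_n\|_{\rm F}^2$ in $\|(F_\varepsilon-F)V\|^2$ is $g_{n,\varepsilon}-2g_{n,\varepsilon/\sqrt2}+g_n\le g_n-g_{n,\varepsilon}$. This proves (2).

For $f\in L^2(N(0,tI))$, the Hermite expansion and Parseval's identity read
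$$f=\sum_n{:}(T_tf)_n{:}_t\,,\qquad \|f\|^2_{L^2(N(0,tI))}=\sum_nt^n\|(T_tf)_n\|_{\rm F}^2,\tag{A.3}$$
where the subscript $t$ is the variance used for Wick ordering. Taking $t=C_\varepsilon$ and using (A.2) gives (3).

Suppose $N_{\varepsilon_i}f_i\to Y$, and put $W^i=T_{C_{\varepsilon_i}}f_i$. By (3) and (A.1), each Taylor coefficient of $W^i$ is bounded. Along a subsequence, $W^i\to W$ coefficientwise, and $W\in\mathcal I$ by Fatou's lemma.

Let $Z\in\mathsf L$ be a polynomial in finitely many Fourier modes of $X$, multiplied by an element of $\mathsf H$. The pairing $\langle S{:}X_\varepsilon^\alpha{:},Z\rangle$ vanishes when $|\alpha|$ exceeds the degree of $Z$. It is bounded in $\varepsilon$, because conditioning on those modes replaces $X_\varepsilon$ by its projection onto them. Hence $\langle N_{\varepsilon_i}f_i-F_{\varepsilon_i}W,Z\rangle\to0$. Such $Z$ span a dense subspace, so $Y=FW$.

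Conversely, a polynomial $V\in\mathcal I$ is recovered by $f={:}V{:}_{C_\varepsilon}$. Polynomials are dense in $\mathcal I$, and a diagonal choice recovers every $V$. □

## B THE HARMONIC OBSTRUCTION

We use the inequality of Kolmogorov (1949). If $q\ge2$ and $u\in C^q(\mathbb R)$ has $u$ and $u^{(q)}$ bounded, then
$$\|u'\|_\infty\le\tfrac\pi2\,\|u\|_\infty^{1-1/q}\,\|u^{(q)}\|_\infty^{1/q}.\tag{B.1}$$

**Lemma B.1.** *Under the assumptions of Theorem 4.2, for every $M$ and every multi-index $\alpha$,*
$$\sup_{P(\theta)\le M}|\partial^\alpha\Delta_zT_tf_\theta(0)|\longrightarrow0\qquad(t\to\infty).$$

*Proof.* Suppose not. Then there are $t_i\to\infty$ and $\theta_i$ with $P(\theta_i)\le M$ such that the functions
$$u_i(t)=\partial^\alpha T_{t_i+t}f_{\theta_i}(0)$$
satisfy $\inf_i|u_i'(0)|>0$. With $n=|\alpha|+2q$, the heat equation gives
$$u_i^{(q)}(t)=2^{-q}\big\langle z^\alpha(z\cdot z)^q,\,(T_{t_i+t}f_{\theta_i})_n\big\rangle_{\rm F}.$$
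For a standard complex Gaussian vector $\zeta$, every polynomial satisfies $\|p\|_{\rm F}^2=\mathbb E|p(\zeta)|^2$. Therefore
$$\|z^\alpha(z\cdot z)^q\|_{\rm F}^2\le\mathbb E|\zeta|^{2n}\le(n+1)^dn!.$$

Stability gives $\|N_\varepsilon f_{\theta_i}\|\le K$ for all $i$ and all small $\varepsilon$. Apply (3), with $V=0$, at the cutoff defined by $C_\varepsilon=t_i+t$. For $t$ in a compact set and $i$ large, we obtain
$$|u_i^{(q)}(t)|\le K2^{-q}\big((n+1)^dn!/g_{n,\varepsilon}\big)^{1/2}.$$
By Arzelà–Ascoli, a subsequence converges with all derivatives, locally uniformly on $\mathbb R$. Its limit $u$ satisfies $u'(0)\ne0$ and
$$\|u^{(q)}\|_\infty\le K2^{-q}\big((n+1)^dn!/g_n\big)^{1/2}\qquad(q\ge0).$$
Lemma A.1 now gives $\liminf_q\|u^{(q)}\|_\infty^{1/q}\le\beta_*/2$. If $\beta_*=0$, then (B.1) forces $u'=0$, a contradiction.

Under the growth assumption, differentiating the Gaussian kernel gives $|\partial^{\alpha'}T_tf_{\theta_i}(0)|\le K_{\alpha'}t^{(p-|\alpha'|)/2}$ for $t\ge1$. Hence $u^{(q)}=0$ when $2q>p$, and (B.1) gives the same contradiction. □

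*Proof of Theorem 4.2.* Choose $M_\varepsilon\to\infty$ so slowly that, for every $\alpha$,
$$\sup_{P(\theta)\le M_\varepsilon}|\partial^\alpha\Delta_zT_{C_\varepsilon}f_\theta(0)|\to0.$$
Set $\lambda_\varepsilon^0=M_\varepsilon^{-1/2}$. By stability, comparison with any fixed parameter bounds the objective of near-minimizers. Their predictions are therefore bounded, and $P(\theta_\varepsilon)\le K/\lambda_\varepsilon\le M_\varepsilon$ eventually.

Take cutoffs attaining the lower limit in (5). By (3), along a subsequence, $T_{C_\varepsilon}f_{\theta_\varepsilon}$ converges coefficientwise to a series $W$. The choice of $M_\varepsilon$ gives $\Delta_zW=0$. Since $F_\varepsilon V\to FV$, Fatou's lemma in (3) bounds $\|W-V\|$ by the left side of (5). In particular $W\in\mathcal I_{\rm H}$, which proves (5). □

*Proof of Theorem 4.1.* Theorem 5.2, proved next, gives (1)⇒(3). Since $z_1^2\in\mathcal I$, we have (3)⇒(2). If $\beta_*=0$, Theorem 4.2 provides a vanishing schedule under which every nonharmonic target is missed. Thus (2)⇒(1). □

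## C LIMITS OF SPIRAL NETWORKS

### C.1 POPULATION PROBLEM

In the complexified norm, $\|(e_w)_n\|_{\rm F}^2=(2|w|^2)^n/n!$. Also $m^{-1}\sum_j|a_j|\le\sqrt{P(\theta)}$. By (3) and (7), $N_\varepsilon f_\theta=F_\varepsilon f_{U_{C_\varepsilon}\theta}$. Hence, by (2),
$$\|N_\varepsilon f_\theta\|\le K\sqrt{P(\theta)},\qquad \|N_\varepsilon f_\theta-Ff_{U_{C_\varepsilon}\theta}\|\le\delta_\varepsilon\sqrt{P(\theta)},\tag{C.1}$$
where
$$K^2=\sum_ng_n\frac{(2R^2)^n}{n!}<\infty,\qquad \delta_\varepsilon^2=\sum_n(g_n-g_{n,\varepsilon})\frac{(2R^2)^n}{n!}\to0.$$
The first bound is stability.

The spiral networks form a linear subspace of $\mathcal I$, and it is dense. Indeed, if $W$ is orthogonal to every $\operatorname{Re}(ae_w)$, then
$$\sum_ng_n(1+i)^nW_n(w)=0\qquad(|w|\le R).$$
Replacing $w$ by $sw$ gives a power series in $s$ that vanishes on $[-1,1]$. Every $W_n$ is therefore zero.

*Proof of Theorem 5.2(1).* Comparison with the zero network bounds $P$ on near-minimizers of both objectives. On sets of bounded penalty, (C.1) gives
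$$J_{\varepsilon,\lambda}(\theta)-J_{0,\lambda}(U_{C_\varepsilon}\theta)\to0$$
uniformly. Since $U_{C_\varepsilon}$ is a bijection preserving $P$, the infima converge, and rotated near-minimizers nearly minimize $J_{0,\lambda}$.

Given $\theta$ and $\theta'$, repeat their neurons to reach equal widths, and concatenate them. The resulting network averages both the functions and the penalties. The parallelogram identity gives
$$\tfrac18\|Ff_\theta-Ff_{\theta'}\|^2\le\tfrac12\big[J_{0,\lambda}(\theta)+J_{0,\lambda}(\theta')\big]-\inf J_{0,\lambda}.$$
All near-minimizing predictions therefore converge to a common limit $Y_\lambda$. Finally, $\frac12\|Y_\lambda-Y\|^2\le\inf J_{0,\lambda}$, which tends to zero with $\lambda$ by density. □

*Proof of Theorem 5.2(2).* For fixed $\theta$, (C.1) gives
$$J_{\varepsilon,\lambda_\varepsilon}(U_{-C_\varepsilon}\theta)\to\tfrac12\|f_\theta-V\|^2.\tag{C.2}$$
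By density, the infimum tends to zero. So does the risk of every near-minimizing family. □

### C.2 SAMPLES AND TRAINING

*Proof of Theorem 5.2(3).* Put $\Phi_\alpha=F_\varepsilon z^\alpha$ and $r_\alpha=(\sqrt2R)^{|\alpha|}/\alpha!$. Then $N_\varepsilon f_\theta=\sum_\alpha c_\alpha\Phi_\alpha$, with $|c_\alpha|\le r_\alpha\sqrt{P(\theta)}$.

Hypercontractivity bounds the $L^4$ norm on the $q$-th chaos by $3^{q/2}$ times the $L^2$ norm (Janson, 1997). Applied to coordinates in $\mathsf H$, with Minkowski's inequality, it gives
$$\|\Phi_\alpha\|_{L^4(\Omega;\mathsf H)}\le3^{|\alpha|/2}(g_{|\alpha|}\alpha!)^{1/2}.$$
Since $\sum_{|\alpha|=q}1/\alpha!=d^q/q!$, Cauchy–Schwarz yields
$$\sum_\alpha r_\alpha\|\Phi_\alpha\|_{L^4}\le\sum_q\Big((q+1)^d(6dR^2)^q\frac{g_q}{q!}\Big)^{1/2}<\infty.$$

Adjoin $Y$ as one more feature, with coefficient $-1$ and weight $r=1$. The population risk $\mathcal R$ and empirical risk $\widehat{\mathcal R}$ are quadratic forms in the coefficients. Each empirical Gram entry has mean absolute error at most $\|\Phi_\alpha\|_{L^4}\|\Phi_{\alpha'}\|_{L^4}/\sqrt{n_\varepsilon}$. Summing these errors with weights $r_\alpha r_{\alpha'}$ gives a random variable $\mathcal D_\varepsilon$ such that
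$$|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le\mathcal D_\varepsilon(1+P(\theta))\quad\text{for all }\theta,\qquad \mathbb E\mathcal D_\varepsilon\le K/\sqrt{n_\varepsilon}.$$

The event $\mathcal D_\varepsilon\le\lambda_\varepsilon/2$ has probability tending to one. On it, an estimator $\widehat\theta$ with empirical gap $\eta_\varepsilon$ satisfies, for every $\theta'$,
$$\mathcal R(\widehat\theta)\le\mathcal R(\theta')+\lambda_\varepsilon(1+P(\theta'))+\eta_\varepsilon.$$
Take $\theta'=U_{-C_\varepsilon}\theta$, and use (C.2) and density. □

*Proof of Proposition 5.3.* With the hidden weights fixed, $\tilde a=U_{C_\varepsilon}a$ is an orthogonal linear change of variables. It commutes with gradient, momentum, and weight-decay updates, and it preserves the initial law. In these variables the layer outputs are $F_\varepsilon f_{\tilde a}$.

After finitely many steps, the iterates and test outputs are a fixed continuous function of the initial parameters, the labels, and the features $F_\varepsilon e_{w_j}$ on finitely many fields. Those features converge in probability to $Fe_{w_j}$. The continuous mapping theorem completes the proof. □

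## D KERNEL CLASSIFICATION AND THE ACCURACY LAW

### D.1 PROOF OF THEOREM 6.1

Let $A_\varepsilon a=N_\varepsilon f_a$ and $Q_\varepsilon=A_\varepsilon A_\varepsilon^*$. Stability means that $\|Q_\varepsilon\|\le K$ for small $\varepsilon$. The ridge prediction is $Y-\lambda(Q_\varepsilon+\lambda)^{-1}Y$.

The monomials $\chi_\alpha=z^\alpha/(g_{|\alpha|}\alpha!)^{1/2}$ form an orthonormal basis of $\mathcal I$. Expand
$$\Gamma_t(y,z):=\langle T_t\phi(y),T_t\phi(z)\rangle=\sum_{\alpha,\alpha'}\mathcal K_{\alpha\alpha'}(t)\chi_\alpha(y)\chi_{\alpha'}(z).$$
This is the heat flow of $\Gamma$ on $\mathbb R^{2d}$. For $Z,Z'\in\mathsf L$ with finite chaos expansions, (A.3) gives the finite sum
$$\langle Q_\varepsilon Z,Z'\rangle=\sum_{\alpha,\alpha'}\mathcal K_{\alpha\alpha'}(C_\varepsilon)\langle F_\varepsilon\chi_\alpha,Z\rangle\langle F_\varepsilon\chi_{\alpha'},Z'\rangle.\tag{D.1}$$
By (A.2), $F_\varepsilon^*F$ is diagonal, with entries $g_{n,\varepsilon/\sqrt2}/g_n\uparrow1$. In particular,
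$$\langle Q_\varepsilon F\chi_\alpha,F\chi_{\alpha'}\rangle=(1+o(1))\,\mathcal K_{\alpha\alpha'}(C_\varepsilon).\tag{D.2}$$

*Part 1.* If $\Gamma$ is harmonic, the mean value property gives $\Gamma_t=\Gamma$. Admissibility makes the integral absolutely convergent. The matrix $\mathcal K$ is then independent of $t$. Applying (D.2) to its finite sections gives $0\le\mathcal K\le K$ on $\mathcal I$.

By (D.1), $Q_\varepsilon=F_\varepsilon\mathcal KF_\varepsilon^*$. Hence $Q_\varepsilon FW\to F\mathcal KW$ for every $W\in\mathcal I$. Taking $W=(\mathcal K+\lambda)^{-1}V$ gives $(Q_\varepsilon+\lambda)^{-1}FV\to FW$. The ridge prediction therefore converges to
$$F\mathcal K(\mathcal K+\lambda)^{-1}V.\tag{D.3}$$

*Part 2.* By Proposition 3.1, the limiting predictions lie in $F\mathcal I$. Thus $(Q_\varepsilon+\lambda)^{-1}FV\to F\mathcal BV$ for a self-adjoint operator $\mathcal B$ with $(K+\lambda)^{-1}\le\mathcal B\le\lambda^{-1}$. Set $\mathcal K=\mathcal B^{-1}-\lambda$. The limiting prediction is then (D.3). Since $Q_\varepsilon$ is uniformly bounded, $Q_\varepsilon FW\to F\mathcal KW$ for every $W$.

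By (D.2), $\mathcal K_{\alpha\alpha'}(t)\to\mathcal K_{\alpha\alpha'}$ as $t\to\infty$. The equation $\partial_t\Gamma_t=\frac12(\Delta_y+\Delta_z)\Gamma_t$ expresses the derivative of each coefficient as a finite combination of coefficients. These derivatives therefore converge too. If a function and its derivative both converge at infinity, the derivative tends to zero. Hence the series
$$\Gamma_\infty(y,z)=\sum_{\alpha,\alpha'}\mathcal K_{\alpha\alpha'}\chi_\alpha(y)\chi_{\alpha'}(z)$$
is annihilated by $\Delta_y+\Delta_z$.

This series is the kernel of the features $(\mathcal K^{1/2}\chi_\alpha)_\alpha$. By Lemma A.1, it is entire and these features define a linear model. As in Part 1, that model has $Q_\varepsilon=F_\varepsilon\mathcal KF_\varepsilon^*$. It is therefore stable, with limit (D.3).

*Part 3.* Put $\kappa_{q,q'}=\partial_y^q\partial_z^{q'}\Gamma(0,0)$. This matrix is positive semidefinite. Harmonicity and the bound $\mathcal K\le K$ give
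$$\kappa_{q+2,q'}=-\kappa_{q,q'+2},\qquad \kappa_{q,q}\le Kq!/g_q.$$
Define $2\times2$ matrices by $m_n^{bb'}=(2i)^{-n}\kappa_{b+2n,b'}$. Then
$$m_{n+n'}^{bb'}=(2i)^{-n}\,\overline{(2i)^{-n'}}\;\kappa_{b+2n,\,b'+2n'}.\tag{D.4}$$
So each $m_n$ is Hermitian, and every block Hankel matrix $(m_{n+n'})$ is positive semidefinite. By the matrix Hamburger theorem (Schmüdgen, 1987), any such sequence is the moment sequence of a positive semidefinite matrix measure $\nu$ on $\mathbb R$.

We have $\int\omega^{2n}d\nu_{bb}=4^{-n}\kappa_{b+2n,b+2n}$. By Lemma A.1, the $2n$-th roots of these moments have lower limit at most $\beta_*/2$. Thus $\nu$ is supported in $[-\beta_*/2,\beta_*/2]$. By (D.4), the two entire functions in (9) have the same Taylor coefficients. □

### D.2 PROOF OF THEOREM 6.2

Put $b=p-2j\in\{0,1\}$ and $h_p=p!/(2^jj!)$.

*Lower bound.* Set $t=\pi\log(1/\eta)\ge1$. For the planar free field, $G_\varepsilon>0$ and $G_\varepsilon\to G$ away from the origin. Since $G(r)\ge2\pi\log(1/|r|)-K$, for small $\varepsilon$ we have $\mu\{G_\varepsilon\ge2t\}\ge ce^{-2t/\pi}=c\eta^2$. Therefore
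$$g_{n,\varepsilon}\ge c\eta^2(2t)^n\qquad\text{for all }n.\tag{D.5}$$
Take $\varepsilon$ small enough that also $C:=C_\varepsilon>2t+C_1$ and $\|(F_\varepsilon-F)z^p\|\le\eta$.

Let $f$ have error at most $\eta$, and put $E=T_{C-2t}f-{:}z^p{:}_{2t}$. Jensen's inequality gives $E\in L^2(N(0,2t))$, and $T_{2t}E=T_Cf-z^p$. By (A.3), (D.5), and (3),
$$\|E\|^2_{L^2(N(0,2t))}\le\frac{\|N_\varepsilon f-F_\varepsilon z^p\|^2}{c\eta^2}\le\frac4c.$$
The density of $N(0,t)$ is at most $\sqrt2$ times that of $N(0,2t)$. Applying (A.3) at variance $t$ therefore bounds the coefficient of $z^b$ in
$$T_tE=T_{C-t}f-{:}z^p{:}_t$$
by a constant independent of $\eta$.

The coefficient of $z^b$ in ${:}z^p{:}_t$ has modulus $h_pt^j$. Let $\delta$ be the cutoff with $C_\delta=C-t$. Since $g_{b,\delta}\ge1$, equation (3) gives $\|N_\delta f\|\ge h_pt^j-K$, which is the lower bound.

*Upper bound.* Fix $R$ with $6R^2<\beta_*$. For an integer $q\ge j$, put $\omega=R^2/q$. Let $H$ be the degree-$q$ Taylor polynomial of $(\arcsin y)^j$. Its coefficients are nonnegative, so $H(1)\le(\pi/2)^j$. Define
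$$u(t)=h_p\,\omega^{-j}H(\sin\omega t)=\sum_{|l|\le q}c_le^{il\omega t}.$$
Then $c_{-l}=\overline{c_l}$, $\sum_l|c_l|\le Kq^j$, and $u(t)=h_pt^j+O(t^{q+1})$ near zero. Consider the real interaction
$$V=\sum_lc_l\,\sigma^b_{l\omega}=\sum_{n\ge0}2^nu^{(n)}(0)\frac{z^{b+2n}}{(b+2n)!}.$$
Its terms with $n\le q$ sum to $z^p$. For the others, use $|2^nu^{(n)}(0)|\le Kq^j(2R^2)^n$ and $g_n/n!\le K(6R^2)^{-n}$. This gives $\|V-z^p\|\le Kq^j3^{-q}$, which is at most $\eta/2$ for some $q=O(\log(1/\eta))$.

Set $f=\sum_lc_le^{-il\omega C_\varepsilon}\sigma^b_{l\omega}$. By (8), $N_\varepsilon f=F_\varepsilon V$, so its error is at most $\eta$ for small $\varepsilon$. At every other cutoff, only the phases of the coefficients change. Hence
$$\mathcal A(f)\le\sum_l|c_l|\sup_{|\omega'|\le R^2}\|\sigma^b_{\omega'}\|\le Kq^j.$$
The term $l=0$ is affine, and the remaining terms form at most $2q$ spiral neurons. □

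## E THE RANDOM EQUATION

We prove Theorem 6.3 by the remainder method of Da Prato & Debussche (2003), tracking the dependence on the Wick degree. We use three standard Besov estimates on $\mathbb T^2$ (see Bahouri et al., 2011):

- The space $B^{-11/20}_{40,40}$ embeds continuously in $\mathcal C^{-3/5}$.
- Multiplication is continuous from $\mathcal C^{-3/5}\times\mathcal C^{4/5}$ to $\mathcal C^{-3/5}$.
- For $\tau\le1$, $e^{\tau\Delta_x}$ maps $\mathcal C^{-3/5}$ to $\mathcal C^{4/5}$ with norm at most $K\tau^{-7/10}$.

**Wick powers.** At each time, $X_\varepsilon(\tau)$ is the regularized planar free field. The $l$-th Littlewood–Paley block $\Delta_l$ contains $O(4^l)$ frequencies, and $\|G_\varepsilon\|_{L^{2n}}\le\|G\|_{L^{2n}}\le Kn$. Wick's formula and Cauchy–Schwarz give, for $n\ge1$,
$$\mathbb E|\Delta_l{:}X_\varepsilon^n{:}(\tau,x)|^2\le K\,n!\,2^l\|G_\varepsilon\|_{L^{2n}}^n\le K^n(n!)^22^l.$$
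Hypercontractivity and the embedding yield a constant $K_0$ such that
$$\|{:}X_\varepsilon^n{:}\|_{L^{40}(\Omega\times[0,1];\,\mathcal C^{-3/5})}\le K_0^n\,n!.$$
For fixed $n$, the covariance of ${:}X_\varepsilon^n{:}-{:}X_\delta^n{:}$ tends to zero in $L^2(\mu)$. The same estimates therefore show convergence in this norm.

Fix $0<\rho<1/K_0$. By dominated convergence, the sequence $\Xi_\varepsilon=(\rho^n{:}X_\varepsilon^n{:}/n!)_{n\ge0}$ converges in $L^1(\Omega;\mathcal X)$ to a limit $\Xi$, where $\mathcal X=\ell^1(L^{40}([0,1];\mathcal C^{-3/5}))$.

**The solution map.** Let $\mathcal E$ be the separable Hilbert space of real entire functions with
$$\|V\|_{\mathcal E}^2=\sum_n\rho^{-2n}|V^{(n)}(0)|^2<\infty.$$
It contains the polynomials, and $|V^{(n)}(z)|\le\|V\|_{\mathcal E}\,\rho^ne^{\rho|z|}$. Differentiation is bounded on $\mathcal E$, so $T_t$ acts on it continuously. For $V\in\mathcal E$ and $\Xi\in\mathcal X$, consider
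$$v(\tau)=\int_0^\tau e^{(\tau-s)(\Delta_x-1)}\,\psi\big(\|v(s)\|_{\mathcal C^{4/5}}/M\big)\sum_n\Xi_n(s)\,\rho^{-n}V^{(n)}(v(s))\,ds.\tag{E.1}$$

The maps $(V,v)\mapsto\rho^{-n}V^{(n)}(v)$ are Lipschitz from bounded subsets of $\mathcal E\times\mathcal C^{4/5}$ to $\mathcal C^{4/5}$, uniformly in $n$. After multiplication by $\psi$, they are bounded and globally Lipschitz in $v$. Since $\tau^{-7/10}\in L^{40/39}(0,1)$, the right side of (E.1) is a contraction on time intervals whose length depends only on $M$, $\|V\|_{\mathcal E}$, and $\|\Xi\|_{\mathcal X}$. Iterating gives a continuous solution map
$$\mathrm{Sol}^M:\mathcal E\times\mathcal X\to C([0,1];\mathcal C^{4/5}).$$
At the limiting $\Xi$, this defines the localized solution with drift ${:}V(u){:}$. For polynomials it is the Da Prato–Debussche solution.

Choose $R$ with $2R^2<\rho^2$. Since $\mathbb E|f^{(n)}(0)|^2\le K(2R^2)^n$, we have $f\in\mathcal E$ almost surely. Applying (A.3) to translates of $f$ gives the locally uniformly convergent expansion
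$$f(X_\varepsilon+v)=\sum_n\frac{{:}X_\varepsilon^n{:}}{n!}\,(T_{C_\varepsilon}f)^{(n)}(v).$$
The localized remainder of (11) is therefore $\mathrm{Sol}^M(T_{C_\varepsilon}f,\Xi_\varepsilon)$.

**Invariance.** We have $T_tf=\operatorname{Re}\int e^{itw^2}e_w\,B(dw)$. By circular symmetry, this has the same law as $f$, and it is independent of $\Xi_\varepsilon$. Continuity of $\mathrm{Sol}^M$ proves Part 1.

**Recurrence.** The covariance of a Taylor coefficient of $T_tf$ with one of $f$ is the real part of a constant multiple of $\int_{-R}^Re^{itw^2}w^q\,dw$, for some $q\ge0$. It tends to zero by the Riemann–Lebesgue lemma. By Wick's formula, polynomials in the coefficients of $f$ and of $T_tf$ decorrelate. Such polynomials are dense in $L^2$ of the law of $f$, so $T_1$ is mixing for that law.

The law also has full support in $\mathcal E$. If $\langle W,f\rangle_{\mathcal E}$ has variance zero, then $\sum_n\rho^{-2n}W^{(n)}(0)((1+i)w)^n=0$ on $[-R,R]$, which forces $W=0$.

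Apply Birkhoff's theorem to a countable base of open sets. Almost surely, the orbit of $f$ visits every nonempty open set at arbitrarily large times. For each $V\in\mathcal E$ there are then $\varepsilon_i\to0$, independent of $\xi$, with $T_{C_{\varepsilon_i}}f\to V$. Continuity of $\mathrm{Sol}^M$ proves Part 2. □

## F CLOSEST RELATED WORK

Anonymous (2026) characterizes consistency through vanishing penalized recovery cost and computes that cost for polynomial and ReLU networks on the planar free field. Its corrected penalty has a continuum limit at positive strength, but uses $C_\varepsilon$. Its quintic extension recovers the cubic under every vanishing schedule, but is not stable. Proposition 3.1 extends its covariance calculation to all degrees and to general fields. Theorems 4.1 and 4.2 decide when its harmonic bias can be removed by any stable pointwise model.

Superpositions of Wick exponentials go back to Høegh-Krohn (1971). Multiplicative chaos is due to Kahane (1985), and complex parameters are studied by Lacoin et al. (2015). Periodic renormalization flows are known in physics (LeClair et al., 2003). The convexity of unrestricted-width networks used in Appendix C is standard (Bach, 2017).

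Godefroy & Shapiro (1991) used exponential eigenfunctions to show that constant-coefficient operators on entire functions have dense orbits. Flytzanis (1995) and Bayart & Grivaux (2006) built invariant Gaussian measures from eigenvectors with unimodular eigenvalues. The last two steps of Appendix E are an instance of their method.

To our knowledge, the new results are the equivalence between stable cutoff-free learning and square-integrable multiplicative chaos, the network that realizes it, the kernel classification, the accuracy law, and the application to the unrenormalized equation (11).
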